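\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\begin{document}

\title{The Most Robust t-Test and F-Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Valid inference about a mean requires an assumption about the tails. This paper determines how weak that assumption can be if a test is to control size in finite samples and keep the asymptotic power of the t-test or Wald test. The main result is a converse to the argument of Bahadur and Savage (1956). A Wald test whose critical value increases with the relative size of the largest observation attains their lower bound on the rejection probability, up to an arbitrarily small error, simultaneously for all populations and sample sizes. Two sharp thresholds follow. If only the most extreme mass $\kappa/n$ of the population is Pareto-like, then exact size control with full asymptotic power is possible for $\kappa>\log(1/\alpha)$, while for $\kappa<\log(1/\alpha)$ no valid test is consistent. Without any shape assumption, the extreme tail may carry up to 30.4\% of the variance in a two-sided 5\% test, and no more. The results cover joint hypotheses and GMM with nuisance parameters, and they need no multivariate extreme value theory.
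\end{abstract}

\section{Introduction}

Much empirical work rests on comparing a t-statistic or a Wald statistic with a normal or chi-squared critical value. The parameter may be a mean, a regression coefficient with clustered standard errors, or a GMM estimand. In each case the comparison is in effect a test of $H_0:\E[W_i]=0$ based on $n$ independent vectors $W_i$, one for each cluster. Bahadur and Savage (1956) showed that no such test can be both valid and powerful unless the tails of $W_i$ are restricted.

M\"uller (2020) proposes an economical restriction. Only the part of the population that generates the $k$ most extreme observations, with $k$ fixed, is taken to be approximately generalized Pareto. His goal is a test that does not overreject under this restriction and is about as powerful as the t-test when tails are light. His test is computed numerically in an approximate parametric model, under several further constraints on the tail parameters. Its size carries over to the original problem up to an asymptotic error, for a fixed population with between two and three moments. He leaves open the extension to joint hypotheses and the theory for GMM.

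Behind this work lies a more basic question: how little must be assumed about the tails for a test to be valid in finite samples and to lose nothing, to first order, relative to the t-test? This paper answers that question for means of any fixed dimension.

The key idea starts from a lower bound. Let $F$ have mean zero, and remove its most extreme part, of mass $\lambda/n$. The sample misses this part with probability about $e^{-\lambda}$. Suppose the central limit theorem applies to the remainder, and the mean of the remainder is $\theta$ standard errors from zero. If $\pi(\theta)$ is the local power function of the t-test, then every test with that power must reject under $F$ with probability at least about
\begin{equation}
e^{-\lambda}\pi(\theta). \label{bs}
\end{equation}
This is the Bahadur--Savage argument in quantitative form.

The main theorem shows that there is no other obstruction. For scalar data, let $\ell=\max_i|W_i|/(\sum_iW_i^2)^{1/2}$, and replace the usual critical value $c$ by $\min(c+C^2\ell,\,C)$ for a large constant $C$. The rejection probability of this test essentially never exceeds the largest value of (\ref{bs}), for any population and any $n$. No test with the power of the t-test is therefore appreciably more robust at any population. The upper bound contains no Berry--Esseen remainder, so it yields size control that is exact, in the sense that the rejection probability is at most $\alpha$ for every $n$.

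The theorem turns the question of which assumptions suffice into a calculation, and we carry out two. The first concerns M\"uller's assumption. If a tail of mass $\kappa/n$ is Pareto-like, the outcome is all or nothing. For $\kappa>\log(1/\alpha)$ the new test has level $\alpha$ in finite samples and is asymptotically equivalent to the t-test at every population with finite variance. For $\kappa<\log(1/\alpha)$ no level $\alpha$ test is even consistent. At the 5\% level, a tail that produces three observations on average is enough. The rest of the population is arbitrary, and the variance may be infinite. The second calculation makes no shape assumption, and finds the largest share of the variance that the extreme tail may carry.

Both results hold for vectors, with no model for the directions of the extreme observations. This supplies the $F$-type test that M\"uller asks for. It also leads to exact and asymptotically efficient tests about subvectors in clustered regressions and instrumental variable models.

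The next section reviews related work and collects notation and tools. Section 3 presents the results for the mean, Section 4 treats GMM, and Section 5 concludes. Proofs are in the appendix.

\section{Background}

\subsection{Relationship to Literature}

Romano and Wolf (2000) construct intervals for a mean that are valid in finite samples and asymptotically efficient when the support has known bounds. Vlassis and Thomas (2026) prove that Gaffke's test for nonnegative data is valid, and Ming et al.\ (2026) establish the efficiency of the associated interval. Zhu and Duchi (2026) give another efficient one-sided test for nonnegative data. For unbounded data, Derumigny, Girard and Guyonvarch (2025) combine the two properties under a known bound on the kurtosis, and Ramdas and Martinez-Taboada (2026) develop further constructions. The t-test itself is asymptotically valid, uniformly, when the standardized squares are uniformly integrable (Romano (2004)). These papers provide sufficient conditions. Our concern is where the boundary lies.

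The lower bound (\ref{bs}) is not new in substance. The fact that a mass of $\log(1/\alpha)/n$ can escape detection is the ``rule of three'' of Hanley and Lippman-Hand (1983). It also drives the lower bounds of Devroye, Lerasle, Lugosi and Oliveira (2016) for mean estimation, and those of Hammouda, Minsker and Ndaoud (2026) for the order of the length of confidence intervals. The contribution here is the matching upper bound.

Two ideas are taken from M\"uller (2020). One is to condition on the extreme observations and treat the others as a sample from a truncated population. The other, from his conclusion, is to judge the normal approximation by the relative size of the largest term. Switching to a standard test when the data look regular is the approach of Elliott, M\"uller and Watson (2015).

\subsection{Statistics and Truncated Populations}

Let $W_1,\ldots,W_n$ be i.i.d.\ with distribution $F$ on $\RR^d$. Write $S=\sum_iW_i$ and $V=\sum_iW_iW_i'$, and define
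\begin{equation}
T=\sup_{a\in\RR^d}\frac{a'S}{\sqrt{a'Va}},\qquad
R=\frac{\|S\|}{\sqrt{\tr V}},\qquad
\ell=\frac{\max_i\|W_i\|}{\sqrt{\lambda_{\min}(V)}}. \label{stats}
\end{equation}
Norms are Euclidean, and Frobenius for matrices. We set $0/0=0$ in $T$ and $R$, and $\ell=\infty$ if $V$ is singular. For nonsingular $V$ we have $T^2=S'V^{-1}S$, of which the usual Wald statistic is an increasing function. Always $R\le T\le\sqrt n$ and $\ell\ge n^{-1/2}$, and $R=T$ if $d=1$.

Fix $\alpha\in(0,1)$. Let $Z_r\sim\mathcal N(0,I_r)$, let $c_r$ satisfy $\PP(\|Z_r\|>c_r)=\alpha$, and let $\iota$ be a unit vector. The local power function of the Wald test of $r$ restrictions is
\[
\pi_r(\theta)=\PP(\|Z_r+\theta\iota\|>c_r),\qquad\theta\ge0 .
\]
It is increasing and has Lipschitz constant at most one. We write $c=c_d$ and $\pi=\pi_d$.

For a distribution $G$ with bounded support, let $\mu_G=\E_G[W]$ and $M_G=\E_G[WW']$. Define $T(G)$, $R(G)$ and $\ell(G)$ by replacing $S$, $V$ and $\max_i\|W_i\|$ in (\ref{stats}) with $n\mu_G$, $nM_G$ and the essential supremum of $\|W\|$. These quantities depend on $n$. Call $G$ \emph{$\delta$-regular} if
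\[
\ell(G)\le\delta\qquad\text{or}\qquad R(G)\ge1/\delta .
\]
For small $\delta$, the power of the Wald test at such a $G$ is close to $\pi(T(G))$. This follows from the central limit theorem in the first case and from Chebyshev's inequality in the second.

Let $q(u)=\inf\{t\ge0:\PP(\|W\|>t)\le u\}$, $0<u<1$, which is nonincreasing and right continuous. Attach to each $W_i$ a \emph{rank} $U_i$ that is uniform on $(0,1)$ and satisfies $\|W_i\|=q(U_i)$, breaking ties by independent randomization. The \emph{truncated population} $F_u$ is the law of $W$ given $U>u$. Under $F_u$ the essential supremum of $\|W\|$ is $q(u)$.

We use two facts about $U_*=\min_iU_i$. The event $U_*>u$ has probability $(1-u)^n$, and given this event the sample is i.i.d.\ from $F_u$. Given $U_*=u$ and the observation with that rank, which has norm $q(u)$, the other $n-1$ observations are i.i.d.\ from $F_u$.

\subsection{Normal Approximation for Nonlinear Statistics}

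The one nonelementary tool we need is Theorem 2.1 of Shao and Zhang (2022). Let $Y_1,\ldots,Y_N$ be independent. Let $\zeta_i\in\RR^r$ be a function of $Y_i$, with $\E[\zeta_i]=0$ and $\sum_i\E[\zeta_i\zeta_i']=I_r$, and put $\zeta=\sum_i\zeta_i$. Let $D$ and $\Delta\ge\|D\|$ be functions of $Y_1,\ldots,Y_N$, and let $\Delta_i$ be a function of $(Y_j)_{j\ne i}$. Then for every convex set $\mathcal C$,
\begin{multline}
|\PP(\zeta+D\in\mathcal C)-\PP(Z_r\in\mathcal C)|\\
\le K_r\Big(\sum_i\E\|\zeta_i\|^3+\E[\|\zeta\|\Delta]+\sum_i\E[\|\zeta_i\|\,|\Delta-\Delta_i|]\Big), \label{sz}
\end{multline}
where $K_r$ depends only on $r$.

\section{New Theoretical Results}

\subsection{A Converse to the Bahadur--Savage Bound}

For $C\ge c+1$, let $\varphi_C$ be the test that rejects if
\begin{equation}
\big(\ell\le1/C\ \text{ and }\ T>c+C^2\ell\big)\qquad\text{or}\qquad R>C. \label{test}
\end{equation}
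For $d=1$ this is the rule $T>\min(c+C^2\ell,C)$ from the introduction.

Let $\mathcal U_{n,\delta}(F)$ be the set of $u\in(0,1)$ for which $F_u$ is $\delta$-regular. Let $\pi^\eta(\theta)$ equal $\pi(\theta)$ if $\pi(\theta)\le1-\eta$, and one otherwise. A supremum over an empty set is zero.

\begin{theorem}\label{t:main}
Let $0<\eta<\min(\alpha,1-\alpha)$ and $\delta>0$. There is a constant $C_0=C_0(d,\alpha,\eta,\delta)$ such that for all $C\ge C_0$, all $n$ and all distributions $F$ on $\RR^d$,
\begin{equation}
\E_F[\varphi_C]\le\eta+\sup_{u\in\mathcal U_{n,\delta}(F)}(1-u)^n\big(\pi^\eta(T(F_u))-\eta\big). \label{main}
\end{equation}
\end{theorem}

Nothing is assumed about $F$. With $w=(1-u)^n$, the bound has the form $w\pi^\eta+(1-w)\eta$. Its first term is (\ref{bs}). Its second term vanishes together with the mass that is removed, and this feature is what produces exact size control below.

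The proof conditions on the largest observation. If the population below it is irregular, then with high probability $\ell$ is not small and $R$ is not large, so the test rarely rejects. If the population is regular, the normal approximation is in error by an amount of the order of $\ell$. Conditioning also shifts the mean of the sum of the other observations, and this shift can be much larger than the observed maximum. On average, however, it is no larger than the expected maximum. The term $C^2\ell$ in the critical value therefore pays for both errors.

To state the optimality of $\varphi_C$, call a sequence of possibly randomized tests $\psi_n$ \emph{efficient} if for every $\epsilon>0$ there is a $\delta>0$ such that
\begin{equation}
\E_G[\psi_n]\ge\pi(T(G))-\epsilon\quad\text{for all $n$ and all $\delta$-regular $G$.} \label{eff}
\end{equation}
This is an asymptotic requirement, because $\delta$-regular populations exist only if $n\ge\delta^{-2}$. It asks for the power of the Wald test only where the textbook approximations apply.

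\begin{theorem}\label{t:opt}
(a) Every $\varphi_C$ is efficient. Moreover, let $W_i=W_i^0+h/\sqrt n$, where $W_i^0$ has a fixed distribution with mean zero and finite nonsingular variance. Then $\varphi_C$ agrees with the Wald test $\mathbf 1[T>c]$ with probability tending to one.

(b) For every efficient sequence $\psi_n$ and every $\epsilon>0$, all sufficiently large $C$ satisfy
\[
\E_F[\varphi_C]\le\E_F[\psi_n]+\epsilon\quad\text{for all $n$ and all $F$.}
\]

(c) Let $\mathcal F_n$ be any sequence of null models. The infimum over efficient tests of the asymptotic size $\limsup_n\sup_{F\in\mathcal F_n}\E_F[\psi_n]$ equals
\[
\alpha^*=\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{F\in\mathcal F_n}\ \sup_{u\in\mathcal U_{n,\delta}(F)}(1-u)^n\pi(T(F_u)),
\]
and the asymptotic size of $\varphi_C$ converges to $\alpha^*$ as $C\to\infty$.
\end{theorem}

Part (b) is the sense in which the family $\varphi_C$ is most robust. Whatever an efficient test achieves for size control by modelling the tails, by resampling or by randomizing is matched, up to $\epsilon$, by the rule (\ref{test}).

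The price is lower power at irregular populations, but the loss is limited. Invert $\varphi_C$ by applying it to $W_i-\mu_0$, and let $\bar W$ be the sample mean. For $n>C^2$, the second clause of (\ref{test}) confines the confidence set to
\[
\|\bar W-\mu_0\|^2\le\frac{C^2}{n(n-C^2)}\sum_i\|W_i-\bar W\|^2 .
\]
For $d=1$ and $n\ge2C^2$, its length is thus at most a fixed multiple of the length of the t-interval, in every sample.

\subsection{The Smallest Sufficient Pareto Tail}

We now restrict only a tail that produces $\kappa$ observations on average.

\begin{condition}\label{c:tail}
$\E[W]=0$, and $\int_0^uq(t)\,dt\le A\,u\,q(u)$ for all $0<u<\min(\kappa/n,1)$.
\end{condition}

Within this tail, the average of $\|W\|$ beyond a quantile is at most $A$ times the quantile. A Pareto tail with index $\xi<1$, that is $q(u)\propto u^{-\xi}$, has $A=1/(1-\xi)$. If the tail of $\|W\|$ is merely regularly varying with this index, Karamata's theorem gives Condition \ref{c:tail} for any $A>1/(1-\xi)$ and all large $n$.

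M\"uller's model is also covered. Let $d=1$, and suppose each tail of mass $\kappa_0/n\le1/2$ is generalized Pareto, with arbitrary location and scale and with index at most some $\xi<1$. Lemma \ref{l:gpd} in the appendix shows that Condition \ref{c:tail} then holds for every $\kappa<\kappa_0$, with an $A$ that depends only on $\xi$ and $\kappa/\kappa_0$.

\begin{theorem}\label{t:tail}
Let $A>1$.

(a) If $\kappa>\log(1/\alpha)$, there is a $C_0=C_0(d,\alpha,\kappa,A)$ such that $\E_F[\varphi_C]\le\alpha$ for all $C\ge C_0$, all $n$ and all $F$ that satisfy Condition \ref{c:tail}.

(b) If $0<\kappa<\log(1/\alpha)$ and $\psi_n$ has level $\alpha$ under Condition \ref{c:tail}, then
\[
\limsup_{n\to\infty}\E_G[\psi_n]\le\alpha e^{\kappa}<1
\]
for every fixed distribution $G$ with finite variance and nonzero mean.
\end{theorem}

Part (a) and Theorem \ref{t:opt}(a) together give finite sample validity at no first-order cost. By comparison, Theorem 2 of M\"uller (2020) bounds the error in the rejection probability by a negative power of $n$. It applies to a fixed scalar population whose tail index lies in a subinterval of $(1/3,1/2)$ and whose tail satisfies a second-order condition. Here there is no overrejection at all, uniformly over the model, for indices up to any bound below one and in any dimension.

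Some correction of the t-test is needed. Let $W$ be a demeaned Bernoulli variable with success probability $3/n$, which satisfies Condition \ref{c:tail} with $\kappa=3>\log20$. If the sample has no success then $T=\sqrt n$, and if it has one then $T\to2$. The limiting rejection probability of the 5\% t-test is thus at least $4e^{-3}\approx0.20$.

\subsection{The Largest Tolerable Share of the Variance}

One might prefer to say nothing about the shape of the tail and to limit only its importance.

\begin{condition}\label{c:var}
$\E[W]=0$, $\E\|W\|^2<\infty$, and $\E[WW'\mathbf 1[U\le\kappa/n]]\le\rho\,\E[WW']$ in the positive semidefinite order.
\end{condition}

Uniform integrability of the standardized squares forces this share to zero as $n\to\infty$. The next result shows how large a share can be allowed to persist. Let
\begin{equation}
\rho_d^*=\frac{2\alpha}{\alpha+\PP(\chi^2_{d+2}>c_d^2)}. \label{rho}
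\end{equation}
For $\alpha=0.05$ we have $\rho_1^*\approx0.304$ and $\rho_2^*\approx0.400$.

\begin{theorem}\label{t:var}
Let $\kappa>\log(1/\alpha)$ and $0<\rho<1$.

(a) If $\rho<\rho_d^*$, there is a $C_0=C_0(d,\alpha,\kappa,\rho)$ such that $\E_F[\varphi_C]\le\alpha$ for all $C\ge C_0$, all $n$ and all $F$ that satisfy Condition \ref{c:var}.

(b) If $\rho>\rho_d^*$ and $\psi_n$ has level $\alpha$ under Condition \ref{c:var}, then for all small $\theta>0$ the power of $\psi_n$ against $\mathcal N(\theta\iota/\sqrt n,I_d)$ has upper limit strictly below $\pi(\theta)$.
\end{theorem}

By the Cauchy--Schwarz inequality, a scalar mean-zero population satisfies Condition \ref{c:var} if its kurtosis is at most $\rho^2n/\kappa$. Part (a) therefore allows the kurtosis to grow in proportion to the sample size.

The same test serves in Theorems \ref{t:tail} and \ref{t:var}, so it is enough that one of the two conditions holds. One can also avoid specifying $A$, $\kappa$ and $\rho$ by setting $C=\log n$. The resulting test has level $\alpha$ for all large $n$, uniformly over each model in the two parts (a). It remains equivalent to the Wald test at every fixed population with nonsingular variance and more than two moments, because $\ell$ then vanishes at a polynomial rate.

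\section{Application to GMM}

Let $z_i$ be the data of cluster $i$, i.i.d.\ across clusters. Let $g(z_i,\vartheta)\in\RR^d$ be the moment function summed within the cluster, with mean zero at the true $\vartheta=(\beta',\gamma')'$. We wish to test $H_0:\beta=\beta_0$, where $\beta\in\RR^r$, $r\le d$, and $\gamma$ is a nuisance parameter.

Suppose there are $n+\lceil\sqrt n\,\rceil$ clusters. Use $\lceil\sqrt n\,\rceil$ of them as a pilot sample to choose an $r\times d$ matrix $L$ of rank $r$. For each $\gamma$, compute $R$ and $\ell$ from the remaining $n$ vectors $W_i=g(z_i,\beta_0,\gamma)$, and let $T_L$ be the statistic $T$ computed from $LW_i$. Discard $\gamma$ if
\begin{equation}
\big(\ell\le1/C\ \text{ and }\ T_L>c_r+C^2\ell\big)\qquad\text{or}\qquad R>\max(C,\log n), \label{gmm}
\end{equation}
and reject $H_0$ if every $\gamma$ is discarded. Restricting a nuisance parameter by a preliminary test follows Berger and Boos (1994), and its combination with an orthogonalized score follows Chaudhuri and Zivot (2011). Here no part of $\alpha$ has to be set aside for the preliminary test.

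\begin{theorem}\label{t:gmm}
(a) Let $\kappa>\log(1/\alpha)$. Suppose that under $H_0$, the distribution of $g(z_i,\vartheta)$ at the true $\vartheta$ satisfies Condition \ref{c:tail}, or Condition \ref{c:var} with $\rho<\rho_r^*$. There is a $C_0$, depending only on $d$, $\alpha$ and the constants in the condition, such that the test has level $\alpha$ for all $C\ge C_0$ and all $n$.

(b) Let the true parameter be $\vartheta_n=(\beta_0'+h'/\sqrt n,\gamma_0')'$, and let $g(z_i,\vartheta)=\varepsilon_i+B_i(\vartheta_n-\vartheta)$. Suppose $(\varepsilon_i,B_i)$ has a fixed distribution with finite second moments, $\E[\varepsilon_i]=0$, $\Omega=\E[\varepsilon_i\varepsilon_i']$ is nonsingular, and $\Gamma=\E[B_i]$ has full column rank. Let $L$ be the first $r$ rows of $(\hat\Gamma'\hat\Psi\hat\Gamma)^{-1}\hat\Gamma'\hat\Psi$ whenever the inverse exists. Here $\hat\Gamma$ is the pilot average of $B_i$, and $\hat\Psi$ is a pilot estimate that converges in probability to a positive definite $\Psi$. Then for fixed $C$, the test agrees with the GMM Wald test with weighting matrix $\Psi$ with probability tending to one.
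\end{theorem}

Part (a) needs no smoothness and no identification assumption. Part (b) covers least squares and linear instrumental variables, with controls and clustering.

\section{Conclusion}

A test that keeps the power of the t-test is bound to reject when the sample misses a rare part of the population and the rest looks normal with a nonzero mean. This paper shows that nothing else forces it to reject. An adjustment based on the largest observation removes the other sources of overrejection, for any number of restrictions. A Pareto-like tail of mass $3/n$ is then enough for exact and asymptotically efficient inference at the 5\% level, and a tail of mass $2.99/n$ is not.

The results describe what is attainable, and they are not a calibrated procedure for small samples. The constants $C_0$ have not been evaluated, and the values implied by the proofs would be very conservative. The smallest valid $C$ is not determined here, nor is the behavior exactly at $\kappa=\log(1/\alpha)$ or $\rho=\rho_d^*$. Modelling the tails, as M\"uller (2020) does, may well deliver better power at irregular populations.

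\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{t:main}}

The proof rests on two lemmas, one for irregular and one for regular populations.

\begin{lemma}\label{l:irr}
For $\eta\in(0,1)$ and $\delta>0$ there is a $C_1(\eta,\delta)$ with the following property. Let $G$ have bounded support and not be $\delta$-regular, and let $b$ be the essential supremum of $\|W\|$ under $G$. If the sample consists of a fixed vector of norm $b$ and $n-1$ independent draws from $G$, then $\PP(\ell\le1/C\text{ or }R>C)\le\eta$ for all $C\ge C_1$.
\end{lemma}

\begin{proof}
If $b=0$ then $\ell=\infty$ and $R=0$, so assume $b>0$. Let $a$ be a unit eigenvector for the smallest eigenvalue of $M_G$. Since $\ell(G)>\delta$, we have $\E[a'Va]\le b^2(1+\delta^{-2})$. The event $\ell\le1/C$ implies $a'Va\ge C^2b^2$. By Markov's inequality its probability is at most $(1+\delta^{-2})/C^2$.

Let $s^2=(n-1)\tr M_G$. Since $R(G)<1/\delta$, we have $(n-1)\|\mu_G\|\le s/\delta$, so
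\[
\E\|S\|\le b+s/\delta+s\le(2+1/\delta)\max(b,s).
\]
The variable $\tr V-b^2$ is nonnegative, with mean $s^2$ and variance at most $b^2s^2$. If $s^2>12b^2/\eta$, Chebyshev's inequality shows that it is at least $s^2/2$ with probability at least $1-\eta/3$. If $s^2\le12b^2/\eta$, then $\tr V\ge b^2\ge\eta s^2/12$. In both cases $\tr V\ge(\eta/12)\max(b,s)^2$ with probability at least $1-\eta/3$. Hence
\[
\PP(R>C)\le\eta/3+(2+1/\delta)\sqrt{12/\eta}\,/C .
\]
The two bounds sum to at most $\eta$ for large $C$.
\end{proof}

The second lemma is stated in the form needed for Theorem \ref{t:gmm}.

\begin{lemma}\label{l:reg}
For $\Theta<\infty$ there are $\delta_0>0$ and $C_2$, depending only on $(d,\alpha,\Theta)$, with the following property. If $\ell(G)\le\delta_0$, $T(G)\le\Theta$, $C\ge C_2$, and $L$ is a fixed $r\times d$ matrix of rank $r$, then
\begin{equation}
\PP_G\big(T_L>c_r+\min(C^2\ell,1)\big)+\PP_G(T>\log n)\le\pi_r(T(G)). \label{key}
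\end{equation}
\end{lemma}

\begin{proof}
Assume $\delta_0\le1$. The symbol $K$ denotes constants that depend only on $(d,\alpha,\Theta)$, and in particular not on $\delta_0$ or $C$.

\emph{Step 1: Standardization.} Let $X_i=(nM_G)^{-1/2}W_i$, $\tilde S=\sum_iX_i$ and $\tilde V=\sum_iX_iX_i'$. Then $\|X_i\|\le\delta_0$ and $n\E[XX']=I_d$, and $m=n\E[X]$ has norm $T(G)$. The statistic $T$ is unchanged when computed from the $X_i$. So is $T_L$, if $L$ is replaced by a matrix with orthonormal rows and the same row space as $LM_G^{1/2}$. We make this replacement.

Let $b=\max_i\|X_i\|$ and $\mathcal O=\{\|\tilde V-I_d\|\le1/2\}$. On $\mathcal O$,
\begin{equation}
\ell^2\ge\max_iW_i'V^{-1}W_i=\max_iX_i'\tilde V^{-1}X_i\ge b^2/4. \label{ellb}
\end{equation}

Within this proof, $q$ and the ranks $U_i$ refer to $\|X\|$, so that $b=q(U_*)$. Define
\[
\omega(u)=q(u)+n\int_0^uq(t)\,dt+u+1/n .
\]
The density of $U_*$ is $n(1-t)^{n-1}$. By Fubini's theorem,
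\[
\E\Big[n\int_0^{U_*}q(t)\,dt\Big]=\int_0^1q(t)\,n(1-t)^n\,dt\le\E[b].
\]
Also $\E[U_*]\le1/n$, and $1\le n\E\|X\|^2\le n\E[b]$. Therefore
\begin{equation}
\E[\omega(U_*)]\le4\E[b]. \label{avg}
\end{equation}

\emph{Step 2: Conditional normal approximation.} Condition on $U_*=u$ and on the value $x$ of the observation with that rank. Write $\PP_u$ and $\E_u$ for conditional probabilities and expectations, and $\omega=\omega(u)$. We claim that
\begin{equation}
\PP_u(\mathcal O^c)+\sup_t\big|\PP_u(T_L>t)-\PP(\|Z_r+Lm\|>t)\big|\le K\omega. \label{be}
\end{equation}
The left side is at most two, so we may assume that $\omega$ is below a small constant that depends only on $(d,\alpha,\Theta)$.

Let $Y_1,\ldots,Y_N$, $N=n-1$, be the other observations. They and $x$ have norm at most $q(u)\le\omega$. We have
\begin{align*}
N\E_u[Y]&=\frac{n-1}{n(1-u)}\big(m-n\E[X\mathbf 1[U\le u]]\big),\\
N\E_u[YY']&=\frac{n-1}{n(1-u)}\big(I_d-n\E[XX'\mathbf 1[U\le u]]\big).
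\end{align*}
The leading factor is within $2\omega$ of one. Since $\|X\|\le1$, both subtracted terms have norm at most $n\int_0^uq\le\omega$. With $\Sigma=N\operatorname{Var}_u[Y]$, and using $1/n\le\omega$, it follows that
\[
\|N\E_u[Y]-m\|+\|N\E_u[YY']-I_d\|+\|\Sigma-I_d\|\le K\omega .
\]

Put $\zeta_i=\Sigma^{-1/2}(Y_i-\E_u[Y])$ and $H_i=Y_iY_i'-\E_u[YY']$, with sums $\zeta$ and $H$. Then
\begin{equation}
\|\zeta_i\|\le K\omega,\qquad\sum_i\E_u\|\zeta_i\|^2=d,\qquad
\E_u\|H\|^2=\sum_i\E_u\|H_i\|^2\le K\omega^2, \label{mom}
\end{equation}
where the last bound uses $\|Y\|^4\le\omega^2\|Y\|^2$. Also $\E_u\|\zeta\|^4\le3d^2+\sum_i\E_u\|\zeta_i\|^4\le K$. From $\tilde S=x+N\E_u[Y]+\Sigma^{1/2}\zeta$ and $\tilde V=xx'+N\E_u[YY']+H$ we obtain
\[
\|\tilde S-m-\zeta\|\le K\omega(1+\|\zeta\|),\qquad\|\tilde V-I_d\|\le K\omega+\|H\| .
\]
Chebyshev's inequality gives $\PP_u(\mathcal O^c)\le K\omega^2$.

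On $\mathcal O$ we have $T_L=\|(L\tilde VL')^{-1/2}L\tilde S\|$ and $\|(L\tilde VL')^{-1/2}-I_r\|\le K\|\tilde V-I_d\|$. Thus $T_L=\|Lm+L\zeta+D\|$ on $\mathcal O$, where
\[
\|D\|\le\Delta=K(\omega+\|H\|)(1+\|\zeta\|).
\]
Set $D=0$ outside $\mathcal O$. Define $\Delta_i$ like $\Delta$, with $H-H_i$ and $\zeta-\zeta_i$ in place of $H$ and $\zeta$. Then
\[
|\Delta-\Delta_i|\le K\|H_i\|(1+\|\zeta-\zeta_i\|)+K(\omega+\|H-H_i\|)\|\zeta_i\| .
\]
By independence, (\ref{mom}) and the Cauchy--Schwarz inequality,
\[
\sum_i\E_u[\|\zeta_i\|\,|\Delta-\Delta_i|]\le K\sum_i\E_u[\|\zeta_i\|\|H_i\|]+K\omega\sum_i\E_u\|\zeta_i\|^2\le K\omega .
\]
Likewise $\E_u[\|\zeta\|\Delta]\le K\omega$ and $\sum_i\E_u\|\zeta_i\|^3\le K\omega$. Now apply (\ref{sz}) to the summands $L\zeta_i$ and the convex sets $\{z:\|z+Lm\|\le t\}$. This proves (\ref{be}).

\emph{Step 3: The correction exceeds the error.} By (\ref{be}) with $L=I_d$,
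\[
\PP_u(T>\log n)\le\PP(\|Z_d\|>\log n-\Theta)+K\omega\le K/n+K\omega\le K\omega .
\]
The density of $\|Z_r+\theta\iota\|$ on $[c_r,c_r+1]$ is bounded below by some $k_0>0$, uniformly in $\theta\le\Theta$ and $r\le d$. Given $U_*=u$, the value $b=q(u)$ is fixed. By (\ref{ellb}) and (\ref{be}), the conditional version of the left side of (\ref{key}) is therefore at most
\[
\pi_r(\|Lm\|)-k_0\min(C^2b/2,1)+K\omega(u).
\]
Since $b\le\delta_0$, we have $\min(C^2b/2,1)\ge b\min(C^2/2,1/\delta_0)$. Take expectations, and use (\ref{avg}) and $\|Lm\|\le T(G)$. The left side of (\ref{key}) is then at most
\[
\pi_r(T(G))+\big(4K-k_0\min(C^2/2,1/\delta_0)\big)\E[b].
\]
The coefficient of $\E[b]$ is negative once $\delta_0$ is small and $C$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Let $\Theta$ solve $\pi(\Theta)=1-\eta$, and take $\delta_0$ and $C_2$ from Lemma \ref{l:reg}. Decreasing $\delta$ cannot increase the right side of (\ref{main}). We may therefore assume $\delta\le\delta_0$ and $1/\delta>\Theta$. Let $C\ge\max(C_1(\eta,\delta),C_2,c+1)$.

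We first show that
\begin{equation}
\E_G[\varphi_C]\le\pi^\eta(T(G))\quad\text{for every $\delta$-regular $G$.} \label{regb}
\end{equation}
If $T(G)>\Theta$, the right side is one. Otherwise $R(G)\le T(G)<1/\delta$, so $\ell(G)\le\delta_0$. Because $R\le T$ and $C\ge c+1$, each clause of (\ref{test}) implies $T>c+\min(C^2\ell,1)$. Lemma \ref{l:reg} with $L=I_d$ now gives (\ref{regb}).

Let $u_0=\inf\mathcal U_{n,\delta}(F)$, with $u_0=1$ if the set is empty. For $0<t<u_0$ the population $F_t$ is not $\delta$-regular. By Lemma \ref{l:irr}, the rejection probability given $U_*=t$ is at most $\eta$. If the set is empty, this proves (\ref{main}).

Otherwise take $u\in\mathcal U_{n,\delta}(F)$, and put $w=(1-u)^n$ and $w_0=(1-u_0)^n$. Split according to $U_*<u_0$, $u_0\le U_*\le u$ and $U_*>u$, and apply (\ref{regb}) to $F_u$:
\begin{align*}
\E_F[\varphi_C]&\le\eta(1-w_0)+(w_0-w)+w\,\pi^\eta(T(F_u))\\
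&\le\eta+w\big(\pi^\eta(T(F_u))-\eta\big)+(w_0-w).
\end{align*}
The last term vanishes as $u$ approaches $u_0$ within $\mathcal U_{n,\delta}(F)$.
\end{proof}

\subsection{Proof of Theorem \ref{t:opt}}

(a) To prove efficiency, consider a sequence of pairs $(n,G)$ with $G$ $\delta$-regular and $\delta\to0$, so that $n\to\infty$. It suffices to show that $\E_G[\varphi_C]-\pi(T(G))\to0$ along a subsequence. We may assume that $R(G)\to\infty$ or that $\ell(G)\to0$.

In the first case, $\|S-n\mu_G\|^2$ and $\tr V$ are both $O_p(n\tr M_G)$. Hence $R\to\infty$ in probability, and both $\E_G[\varphi_C]$ and $\pi(T(G))$ tend to one.

In the second case, use the notation of Step 1 above. We have $\E\|\tilde V-I_d\|^2\le d\,\ell(G)^2$, so $\tilde V\to I_d$ and $\ell\to0$ in probability. The vector $\tilde S-m$ has mean zero and variance $I_d-mm'/n$. Along a further subsequence, either $\|m\|\to\infty$ or $m\to m_0$. If $\|m\|\to\infty$, then $T\to\infty$ in probability. If $m\to m_0$, the Lindeberg theorem gives $T\Rightarrow\|Z_d+m_0\|$. The test $\varphi_C$ can differ from $\mathbf 1[T>c]$ only if $\ell>1/C$ or $c<T\le c+C^2\ell$, and the probability of this event tends to zero in both cases. This proves efficiency.

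The last argument also proves the second claim of (a). Under its assumptions $V/n$ converges in probability to a nonsingular matrix, $\max_i\|W_i\|=o_p(\sqrt n)$, and $T$ has a continuous limit distribution.

(b) Take $\delta$ from (\ref{eff}). For $u\in\mathcal U_{n,\delta}(F)$,
\begin{equation}
\E_F[\psi_n]\ge(1-u)^n\E_{F_u}[\psi_n]\ge(1-u)^n\pi(T(F_u))-\epsilon. \label{low}
\end{equation}
Since $\pi^\eta-\eta\le\pi$, Theorem \ref{t:main} gives, for large $C$,
\begin{equation}
\E_F[\varphi_C]\le\eta+\sup_{u\in\mathcal U_{n,\delta}(F)}(1-u)^n\pi(T(F_u)). \label{up}
\end{equation}
Hence $\E_F[\varphi_C]\le\E_F[\psi_n]+\epsilon+\eta$, and $\epsilon$ and $\eta$ can be taken arbitrarily small.

(c) By (\ref{low}), every efficient test has asymptotic size at least $\alpha^*$. By (\ref{up}), the upper limit as $C\to\infty$ of the asymptotic size of $\varphi_C$ is at most $\alpha^*$. The tests $\varphi_C$ are efficient by (a).\ \rule{0.5em}{0.5em}

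\subsection{Proof of Theorem \ref{t:tail}}

We first verify the claim about generalized Pareto tails.

\begin{lemma}\label{l:gpd}
Let $d=1$, $\E[W]=0$, $p=\kappa_0/n\le1/2$ and $0<\xi<1$. Suppose the upper tails of mass $p$ of $W$ and of $-W$ are generalized Pareto with index at most $\xi$. Then Condition \ref{c:tail} holds for every $\kappa<\kappa_0$, with
\[
A=1+\frac{2^{1+\xi}}{(1-\xi)(1-(\kappa/\kappa_0)^\xi)} .
\]
\end{lemma}

\begin{proof}
Let $Q(t)$ be the upper $t$-quantile of $W$ or of $-W$. On $(0,p)$ it is an increasing affine function of $(t^{-\xi'}-1)/\xi'$ for some $\xi'\le\xi$, where this expression is read as $-\log t$ if $\xi'=0$. It is therefore a concave function of $t^{-\xi}$.

Let $u<\kappa/n$. Then $Q(u)\le q(u)$. Also $Q(p-)\ge-q(u)$, because $\PP(|W|\le q(u))\ge1-u>p$. For $t\le u$, concavity gives
\[
Q(t)\le Q(u)+\frac{Q(u)-Q(p-)}{u^{-\xi}-p^{-\xi}}\,t^{-\xi}
\le q(u)\Big(1+\frac{2(u/t)^\xi}{1-(\kappa/\kappa_0)^\xi}\Big).
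\]
By the union bound over the two tails, $q(t)$ is at most the right side evaluated at $t/2$. Integrate over $0<t<u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:tail}]
(a) The test never rejects if $n<C^2$, so by taking $C_0$ large we may assume $n\ge2\kappa$. Choose $\log(1/\alpha)<\kappa_1<\kappa_2<\kappa$, and then $\eta,\delta>0$ such that
\[
\eta\le\min\Big(\alpha-e^{-\kappa_1},\frac\alpha2,\frac{1-\alpha}2\Big),\qquad
2A\delta\le\frac{\min(\alpha,1-\alpha)}{2(1+\kappa)},\qquad
\frac{2A\kappa_2}{\sqrt{\kappa_2-\kappa_1}}<\frac1\delta .
\]
Let $u\in\mathcal U_{n,\delta}(F)$, $\lambda=nu$ and $w=(1-u)^n\le e^{-\lambda}$. By Theorem \ref{t:main} it suffices to show
\begin{equation}
w\,\pi^\eta(T(F_u))+(1-w)\eta\le\alpha. \label{goal}
\end{equation}
If $\lambda\ge\kappa_1$, the left side is at most $e^{-\kappa_1}+\eta\le\alpha$.

Let $\lambda<\kappa_1$. Since $\E[W]=0$ and $u\le1/2$, we have $\|\mu_{F_u}\|\le2\int_0^uq$. Condition \ref{c:tail} at $\kappa_2/n$ and the monotonicity of $q$ give
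\[
n\|\mu_{F_u}\|\le2A\kappa_2\,q(\kappa_2/n),\qquad n\tr M_{F_u}\ge(\kappa_2-\kappa_1)\,q(\kappa_2/n)^2 .
\]
Hence $R(F_u)<1/\delta$, and regularity forces $\ell(F_u)\le\delta$. Condition \ref{c:tail} at $u$ now gives
\[
T(F_u)\le\frac{n\|\mu_{F_u}\|}{\sqrt{n\lambda_{\min}(M_{F_u})}}\le2A\lambda\,\ell(F_u)\le2A\delta\lambda .
\]
Thus $\pi(T(F_u))\le\alpha+2A\delta\lambda\le1-\eta$, so $\pi^\eta=\pi$ at this point. Also $1-w\ge1-e^{-\lambda}\ge\lambda/(1+\kappa)$. The left side of (\ref{goal}) is therefore at most
\[
\alpha+2A\delta\lambda-(\alpha-\eta)(1-w)\le\alpha+2A\delta\lambda-\frac{\alpha\lambda}{2(1+\kappa)}\le\alpha .
\]

(b) Let $G_n$ be $G$ conditioned on $\|W\|\le n^{2/3}$, and let $\mu_n$ be its mean. Since $G$ has finite variance, $\E_G[\psi_n]-\E_{G_n}[\psi_n]\to0$, and $\mu_n$ converges to the nonzero mean of $G$. Put $p=\kappa/n$, take any $0<\xi\le1-1/A$, and let $\sigma_n=(1-\xi)(1-p)\|\mu_n\|/p$.

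Let $F_n$ be the mixture that draws from $G_n$ with probability $1-p$, and otherwise returns $-\sigma_n\tilde U^{-\xi}\mu_n/\|\mu_n\|$ with $\tilde U$ uniform on $(0,1)$. Its mean is zero. For large $n$ we have $\sigma_n>n^{2/3}$, so $q(u)=\sigma_n(u/p)^{-\xi}$ for $u<p$, and Condition \ref{c:tail} holds. Hence $\alpha\ge\E_{F_n}[\psi_n]\ge(1-p)^n\E_{G_n}[\psi_n]$, and $(1-p)^n\to e^{-\kappa}$.
\end{proof}

\subsection{Proof of Theorem \ref{t:var}}

Let $v^*=\rho_d^*/(1-\rho_d^*)$ and $v=\rho/(1-\rho)$.

\begin{lemma}\label{l:pow}
$\pi(\theta)\le\alpha\exp(\theta^2/v^*)$ for all $\theta$, and $\pi(\theta)=\alpha(1+\theta^2/v^*)+O(\theta^4)$ as $\theta\to0$.
\end{lemma}

\begin{proof}
Let $t=\theta^2/2$ and $a_j=\PP(\chi^2_{d+2j}>c^2)$, so that $a_0=\alpha$. The Poisson representation of the noncentral chi-squared distribution gives $\pi(\theta)=\sum_{j\ge0}a_je^{-t}t^j/j!$. With $s=d/2+j$ and $x=c^2/2$, integration by parts yields $a_{j+1}-a_j=x^se^{-x}/\Gamma(s+1)$. Hence
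\[
\frac{a_j}{a_{j+1}-a_j}=s\int_1^\infty y^{s-1}e^{-x(y-1)}\,dy,
\]
which increases in $s$. So $a_{j+1}/a_j$ decreases in $j$, and $a_j\le\alpha(a_1/\alpha)^j$ with equality for $j\le1$. Summing gives $\pi(\theta)\le\alpha\exp((a_1/\alpha-1)t)$, with equality up to $O(t^2)$. By (\ref{rho}), $a_1/\alpha-1=2/v^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:var}]
(a) We have $v<v^*$, and the test never rejects if $n<C^2$. By taking $C_0$ large we may thus assume that $n>\kappa$ and $v/(1-\kappa/n)\le(1-\tau)v^*$ for a fixed $\tau\in(0,1)$. Apply Theorem \ref{t:main} with $\delta=1$ and
\[
0<\eta\le\min\Big(\alpha-e^{-\kappa},\ 1-\pi(\sqrt{v^*\kappa}),\ \frac{\alpha\tau}{1+\kappa}\Big).
\]
We again verify (\ref{goal}). It is immediate for $\lambda=nu>\kappa$.

For $\lambda\le\kappa$, Condition \ref{c:var} implies
\[
\E[WW'\mathbf 1[U\le u]]\le v\,\E[WW'\mathbf 1[U>u]]=v(1-u)M_{F_u}.
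\]
Since $\E[W]=0$, the Cauchy--Schwarz inequality gives, for every $a\in\RR^d$,
\[
(1-u)^2(a'\mu_{F_u})^2=\big(\E[a'W\mathbf 1[U\le u]]\big)^2\le u\,v(1-u)\,a'M_{F_u}a .
\]
Thus $T(F_u)^2\le v\lambda/(1-u)\le(1-\tau)v^*\lambda$, and $\pi^\eta=\pi$ at this point. By Lemma \ref{l:pow} and $1-w\le\lambda$, the left side of (\ref{goal}) is at most
\[
\alpha e^{-\tau\lambda}+\eta\lambda\le\alpha-\frac{\alpha\tau\lambda}{1+\kappa}+\eta\lambda\le\alpha .
\]

(b) Choose $v_1$ with $v^*<v_1<v$, and let $\lambda=\theta^2/v_1$. Let $F_n$ put weight $1-\lambda/n$ on $\mathcal N(\theta\iota/\sqrt n,I_d)$ and weight $\lambda/n$ on the point $-(1-\lambda/n)\sqrt n\,\theta\iota/\lambda$. Its mean is zero and its variance tends to $I_d+v_1\iota\iota'$.

The normal component contributes $o(1)$ to the second moment on any event of probability $\kappa/n$. Hence $\E[WW'\mathbf 1[U\le\kappa/n]]\le v_1\iota\iota'+o(1)I_d$. Because $v_1<v$, the matrix $\rho(I_d+v_1\iota\iota')-v_1\iota\iota'$ is positive definite. So $F_n$ satisfies Condition \ref{c:var} for large $n$.

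The power of $\psi_n$ against the normal component is therefore at most $\alpha(1-\lambda/n)^{-n}$, which tends to $\alpha\exp(\theta^2/v_1)$. By Lemma \ref{l:pow} and $v_1>v^*$, this limit is below $\pi(\theta)$ for all small $\theta>0$.
\end{proof}

\subsection{Proof of Theorem \ref{t:gmm}}

(a) Condition on the pilot sample, so that $L$ is fixed. Rejection of $H_0$ implies (\ref{gmm}) at the true $\gamma$. This event is contained in the event of Lemma \ref{l:irr}, and also in the union of the two events in (\ref{key}). The proof of Theorem \ref{t:main} therefore bounds its probability by the right side of (\ref{main}) with $\pi_r$ in place of $\pi$, and the constants do not depend on $L$. The proofs of Theorems \ref{t:tail}(a) and \ref{t:var}(a) now apply with $\pi_r$ and $\rho_r^*$.

(b) Write $\nu=\vartheta_n-(\beta_0',\gamma')'$, so that $W_i=\varepsilon_i+B_i\nu$, and let $\bar B=n^{-1}\sum_iB_i$. Uniformly in $\gamma$,
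\[
\|S\|\ge n\|\bar B\nu\|-O_p(\sqrt n),\qquad\sqrt{\tr V}\le O_p(\sqrt n)(1+\|\nu\|).
\]
Since $\bar B\to\Gamma$ in probability and $\Gamma$ has full column rank, $R$ is at least of order $n^{1/6}$ on $\|\nu\|>n^{-1/3}$. With probability tending to one, all such $\gamma$ are discarded.

Uniformly over $\|\nu\|\le n^{-1/3}$, we have $V/n\to\Omega$ and $\ell\to0$ in probability. By construction $L\hat\Gamma=(I_r,0)$, so $L\bar B=(I_r,0)+O_p(n^{-1/4})$. Let $L_0$ be the probability limit of $L$. Since $n^{1/2}n^{-1/4}n^{-1/3}\to0$, we obtain, uniformly over these $\gamma$,
\[
T_L=\Big\|(L_0\Omega L_0')^{-1/2}\Big(h+n^{-1/2}L_0\sum_i\varepsilon_i\Big)\Big\|+o_p(1).
\]
The leading term equals the square root of the GMM Wald statistic up to $o_p(1)$, and it has a continuous limit distribution. The following two statements therefore hold outside an event of vanishing probability. If the Wald test rejects, all these $\gamma$ are discarded by the first clause of (\ref{gmm}). If it does not reject, then $\gamma_0$ is retained, because $R=O_p(1)$ at $\gamma_0$.\ \rule{0.5em}{0.5em}

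\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\small
\item Bahadur, R. R., and L. J. Savage (1956): ``The Nonexistence of Certain Statistical Procedures in Nonparametric Problems,'' \emph{Annals of Mathematical Statistics}, 27, 1115--1122.
\item Berger, R. L., and D. D. Boos (1994): ``P Values Maximized over a Confidence Set for the Nuisance Parameter,'' \emph{Journal of the American Statistical Association}, 89, 1012--1016.
\item Chaudhuri, S., and E. Zivot (2011): ``A New Method of Projection-Based Inference in GMM with Weakly Identified Nuisance Parameters,'' \emph{Journal of Econometrics}, 164, 239--251.
\item Derumigny, A., L. Girard, and Y. Guyonvarch (2025): ``Can We Have It All? Non-Asymptotically Valid and Asymptotically Exact Confidence Intervals for Expectations and Linear Regressions,'' arXiv preprint.
\item Devroye, L., M. Lerasle, G. Lugosi, and R. I. Oliveira (2016): ``Sub-Gaussian Mean Estimators,'' \emph{Annals of Statistics}, 44, 2695--2725.
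\item Elliott, G., U. K. M\"uller, and M. W. Watson (2015): ``Nearly Optimal Tests When a Nuisance Parameter Is Present under the Null Hypothesis,'' \emph{Econometrica}, 83, 771--811.
\item Hammouda, I., S. Minsker, and M. Ndaoud (2026): ``Sub-Gaussian Confidence Intervals for Heavy-Tailed Data: Characterizing the Limits of Inference,'' arXiv:2610.15799.
\item Hanley, J. A., and A. Lippman-Hand (1983): ``If Nothing Goes Wrong, Is Everything All Right? Interpreting Zero Numerators,'' \emph{JAMA}, 249, 1743--1745.
\item Ming, J., A. Ramdas, Y. Shen, R. Wang, and I. Waudby-Smith (2026): ``A Triply Efficient Finite-Sample Confidence Interval for Bounded Means,'' arXiv:2607.18661.
\item M\"uller, U. K. (2020): ``A More Robust t-Test,'' arXiv:2007.07065.
\item Ramdas, A., and D. Martinez-Taboada (2026): ``Gaussian-Efficient Nonasymptotic Confidence Sets for Unbounded Means,'' arXiv:2610.42058.
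\item Romano, J. P. (2004): ``On Non-Parametric Testing, the Uniform Behaviour of the t-Test, and Related Problems,'' \emph{Scandinavian Journal of Statistics}, 31, 567--584.
\item Romano, J. P., and M. Wolf (2000): ``Finite Sample Nonparametric Inference and Large Sample Efficiency,'' \emph{Annals of Statistics}, 28, 756--778.
\item Shao, Q.-M., and Z.-S. Zhang (2022): ``Berry--Esseen Bounds for Multivariate Nonlinear Statistics with Applications to M-Estimators and Stochastic Gradient Descent Algorithms,'' \emph{Bernoulli}, 28, 1548--1576.
\item Vlassis, N., and P. S. Thomas (2026): ``An Exact Distribution-Free Test for Means of Nonnegative Random Variables,'' arXiv preprint.
\item Zhu, Y., and J. C. Duchi (2026): ``Finite-Sample Nonparametric Mean Tests: Leave-One-Out Duality and Asymptotic Optimality,'' arXiv:2609.05360.
\end{list}

\end{document}
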